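\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E\,}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Third moments and strong approximation]{Third moments and the best rate of strong approximation for bounded vectors in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sums of i.i.d.\ centered vectors of norm at most $\lambda$ in a Hilbert space, we bound from below the error of every strong Gaussian approximation by an explicit function of the second and third moments. The bound is attained up to a factor $1+\varepsilon$ and a remainder which depends on the law only through $\lambda$ and the covariance eigenvalues $\sigma_m^2$. If $\sigma_m^2=\exp\{-\alpha m^\beta\}$, $0<\beta<1/2$, and $\lambda^2>\sum\sigma_m^2$, then the optimal error for the worst law is asymptotic to $\lambda\bigl(\sum_m\log_+(n\sigma_m^2/\lambda^2)/(12\sqrt3\,\pi)\bigr)^{1/2}$.
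\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the estimates of G\"otze and Zaitsev \cite{GZ} for strong approximation in Hilbert space can be improved. We show that the third moments of a bounded summand produce an error which no construction can avoid, and we compute this error. For a class of eigenvalue sequences, it gives the best possible rate together with the exact constant (see Theorem~\ref{minimax}).

We first fix the notation. The relation $A\ll_tB$ stands for $A\leqslant c(t)B$, and $A\sim B$ means that $A/B\to1$ as $n\to\infty$. For a random vector or operator $\zeta$ we put $\|\zeta\|_p=(\E\|\zeta\|^p)^{1/p}$. Let $Z=(Z_1,Z_2,\dots)$ be a centered random vector in $\mathbf H=\ell_2$. The basis is chosen so that its covariance operator $\mathbb D$ is diagonal, with eigenvalues $\sigma_1^2\geqslant\sigma_2^2\geqslant\dots$. Put $B_d^2=\sum_{m>d}\sigma_m^2$.

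By a {\it construction} we mean a joint realization of independent copies $X_1,\dots,X_n$ of $Z$ and of independent centered Gaussian vectors $Y_1,\dots,Y_n$ with covariance $\mathbb D$. The object of study is
$$
R_{n,\gamma}(Z)=\inf\|\Delta_n(X,Y)\|_\gamma,\qquad
\Delta_n(X,Y)=\max_{s\leqslant n}\Bigl\|\sum_{j\leqslant s}(X_j-Y_j)\Bigr\|,
$$
where the infimum is over all constructions. Given $\lambda>0$, let $d_n$ be the number of $m$ with $n\sigma_m^2\geqslant\lambda^2$, and let
$$
k_n=\sum_{m}\min\{1,\,n\sigma_m^2/\lambda^2\},\qquad
L_n=\sum_{m\leqslant d_n}\log(n\sigma_m^2/\lambda^2).
$$
The following statements are contained in Theorems 5 and 7 and Remark~3 of \cite{GZ}.

\begin{theorem}\label{old}
Let $\gamma>2$. If $d\geqslant3$ and
$$C(\gamma)\,d^{\gamma/2}(\log d)^{\gamma+1}\|Z\|_\gamma^2\leqslant n^{1-2/\gamma}\sigma_d^2,$$
then
$$
R_{n,\gamma}(Z)\ll_\gamma d^{11}(\sigma_1/\sigma_d)\,n^{1/\gamma}\|Z\|_\gamma+\sqrt n\,B_d .
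$$
On the other hand, if the $Z_m$ are independent, symmetric and take only the values $0,\pm\lambda$, then $R_{n,\gamma}(Z)\gg_\gamma\lambda\sqrt{k_n}$.
\end{theorem}

For slowly decreasing eigenvalues these bounds have the same order; see \cite{GZ} and Zaitsev \cite{Za}. For $\sigma_m^2=\exp\{-\alpha m^\beta\}$, which is Example 1 of \cite{GZ}, the upper bound is a power of $n$ and the lower bound is $(\log n)^{1/2\beta}$. This gap is pointed out in \cite{GZ}. We shall see that, for bounded vectors, neither bound gives the worst-case order.

Denote by $\mathcal B(\mathbb D,\lambda)$ the class of centered vectors $Z$ with covariance $\mathbb D$ and $\|Z\|\leqslant\lambda$ a.s. The dependence between the coordinates is arbitrary. For such $Z$ put
$$
V_n(Z)=\frac1{12\pi}\sum_{i,j,l\leqslant d_n}
\frac{(\E Z_iZ_jZ_l)^2}{\sigma_i\sigma_j\sigma_l\,(\sigma_i^2+\sigma_j^2+\sigma_l^2)^{1/2}}\,
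\log\frac{n\min\{\sigma_i^2,\sigma_j^2,\sigma_l^2\}}{\lambda^2}.
$$
Our main results are Theorems \ref{lower}--\ref{minimax}.

\begin{theorem}\label{lower}
Let $Z\in\mathcal B(\mathbb D,\lambda)$, $\gamma>2$ and $n\geqslant16$. Then
$$
R_{n,\gamma}(Z)^2\geqslant V_n(Z)-c(\gamma)\,\lambda^2d_n\log\log n .
$$
\end{theorem}

\begin{theorem}\label{upper}
Under the same assumptions, for every $\varepsilon>0$,
$$
R_{n,\gamma}(Z)\leqslant(1+\varepsilon)\sqrt{V_n(Z)}+c(\gamma,\varepsilon)\,\lambda\,\rho_n,
$$
where $\rho_n=\bigl(k_n^{1/2}+k_n^{1/4}\log n+(\log n)^{3/2}\bigr)\log\log n$.
\end{theorem}

\begin{theorem}\label{minimax}
Let $\gamma>2$, let all $\sigma_m$ be positive, and let $\lambda^2>\sum\sigma_m^2$. There is a vector $Z^*\in\mathcal B(\mathbb D,\lambda)$, not depending on $n$ or $\gamma$, such that
\begin{equation}\label{star}
R_{n,\gamma}(Z^*)^2\geqslant(1-o(1))\frac{\lambda^2L_n}{12\sqrt3\,\pi}-c(\gamma)\,\lambda^2d_n\log\log n .
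\end{equation}
Suppose in addition that
\begin{equation}\label{cond}
\rho_n^2=o(L_n).
\end{equation}
Then $R_{n,\gamma}(Z)=\sqrt{V_n(Z)}+o(\lambda\sqrt{L_n})$ uniformly in $Z\in\mathcal B(\mathbb D,\lambda)$, and
\begin{equation}\label{exact}
\sup_{Z\in\mathcal B(\mathbb D,\lambda)}R_{n,\gamma}(Z)\sim R_{n,\gamma}(Z^*)\sim\lambda\Bigl(\frac{L_n}{12\sqrt3\,\pi}\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}\rm
Condition \eqref{cond} holds for $\sigma_m^2=\exp\{-\alpha m^\beta\}$ with $\beta<1/2$, and for $\sigma_m^2=\exp\{-(\log m)^a\}$ with $a>1$. For $\beta\geqslant1/2$ the bound \eqref{star} still exceeds the lower bound of Theorem \ref{old} by a factor of order $\sqrt{\log n}$, but we do not find the exact constant. Nor do we find it for polynomially decreasing eigenvalues.
\end{remark}

\begin{remark}\rm
If all third moments vanish, then $R_{n,\gamma}(Z)\ll_\gamma\lambda\rho_n$. Hence, under \eqref{cond}, a symmetric vector of $\mathcal B(\mathbb D,\lambda)$ is never extremal, whether it is lattice or not.
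\end{remark}

For a single sum of real variables, the role of the third moment in the exact asymptotics of transport distances was found by Rio \cite{Rio}; see also Bobkov \cite{Bo}. For a single sum of bounded vectors in $\mathbf R^d$, Zhai \cite{Zh} and Eldan, Mikulincer and Zhai \cite{EMZ} obtained the errors $\lambda\sqrt d\log n$ and $\lambda\sqrt{d\log n}$ respectively. Recent couplings of high-dimensional sums are given in \cite{CMU} and \cite{Ru}. Mies and Steland \cite{MS} approximate the whole trajectory, with an error which is a power of $n$. We have not found in the literature a result of the form \eqref{exact}.

The lower bound is proved by duality with a cubic test function. The plan of linearizing a transport problem in order to find the constant in front of a logarithm comes from the work of Ambrosio, Stra and Trevisan \cite{AST} on random matching. For the upper bound we transport the law along an Ornstein--Uhlenbeck interpolation, as in \cite{OV} and \cite{LNP}. We integrate by parts in the jump times of a Poisson process, as in \cite{CP}, and we reproduce third cumulants by a quadratic perturbation of a Gaussian vector, as in Davie \cite{Da} and Flint \cite{Fl}. The work lies in doing this on all time scales at once, with no loss from the dimension or from the ratio $\sigma_1/\sigma_d$.

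Section 3 contains examples. In one of them all coordinates are symmetric and the error is nevertheless of the largest possible order.

\section{Proofs}

By scaling we take $\lambda=1$. Put $d=d_n\leqslant n$ and $p=\log n$. In this section the constants in $\ll$ and $O(\cdot)$ may depend on $\gamma$ and $\varepsilon$ only. We may assume that $n$ exceeds such a constant, since $R_{n,\gamma}\ll\sqrt n$ and, by Lemma \ref{bessel} below, $V_n\ll dp$.

We begin with four lemmas. The first collects known inequalities.

\begin{lemma}\label{known}
{\rm(a)} Let $\mathcal P(f)$ be the compensated integral of a vector function $f$ with respect to a Poisson measure of intensity $\mu$. Then
$$
\|\mathcal P(f)\|_p\ll\|f\|_{L^2(\mu)}+\sqrt p\sup_{\|u\|=1}\|\langle u,f\rangle\|_{L^2(\mu)}+p\,\|f\|_{L^p(\mu)}.
$$
{\rm(b)} A Sobolev function $f$ of independent standard normal variables $g_r$ satisfies $\|f-\E f\|_p\ll\sqrt p\,\|\nabla f\|_p$. If $f$ is a polynomial of degree $s$, then $\|f\|_p\leqslant p^{s/2}\|f\|_2$.

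\noindent{\rm(c)} Let $M_r$ be operators with values in $\mathbf R^N$ such that $\|\sum M_rM_r^*\|$ and $\|\sum M_r^*M_r\|$ are at most $v^2$. Then $\|\sum g_rM_r\|_p\ll\sqrt p\,N^{1/p}v$.

\noindent{\rm(d)} Let $A_s$ be independent centered symmetric $N\times N$ matrices with $\|A_s\|\leqslant v$ and $\|\sum\E A_s^2\|\leqslant v^2$. Then $\|\sum A_s\|_p\ll(p+\log N)\,v$.
\end{lemma}

Part (a) is the Poisson limit of \cite[Proposition 3.1]{GLZ}. Part (b) consists of the Maurey--Pisier inequality \cite{P1} and hypercontractivity. Parts (c) and (d) follow from the noncommutative Khintchine inequality \cite[Section 9.8]{P2} and the matrix Bernstein inequality \cite{Tr}.

\begin{lemma}\label{flow}
Let $U_t$ and $F_t=\sum_rF_t^r$ (a finite sum), $1\leqslant t\leqslant T$, be measurable processes in $\mathbf R^N$ with $\sup_t\|F^r_t\|_2<\infty$. Suppose that for every $y$ the function $\E e^{\ii\langle y,U_t\rangle}$ is absolutely continuous in $t$, with derivative $\E\ii\langle y,F_t\rangle e^{\ii\langle y,U_t\rangle}$. Then the laws of $U_1$ and $U_T$ have a coupling in which $U_T-U_1=\sum_re^r$, where
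$$\|\mathsf n(e^r)\|_p\leqslant\int_1^T\|\mathsf n(F_t^r)\|_p\,dt\quad\text{for every seminorm }\mathsf n.$$
\end{lemma}

Indeed, the laws of $U_t$ solve the continuity equation with velocity $\sum_rv_t^r$, where $v^r_t(u)=\E(F_t^r\mid U_t=u)$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, they are the marginals of a random integral curve $\bar U_t$ of this field. Take $e^r=\int v_t^r(\bar U_t)\,dt$ and apply the inequalities of Minkowski and Jensen.

Given a vector $x$, we write $\bar x_m=x_m/\sigma_m$. For a triple $(i,j,l)$ put
$$\Sigma=\sigma_i^2+\sigma_j^2+\sigma_l^2,\qquad\varsigma=\min\{\sigma_i^2,\sigma_j^2,\sigma_l^2\}.$$

\begin{lemma}\label{bessel}
Let $x$ be a random vector in $\mathbf R^D$ with $\|x\|\leqslant\ell$ and $\E\bar x_i\bar x_j=\delta_{ij}$. Put $\kappa_{ijl}=\E\bar x_i\bar x_j\bar x_l$. Then
$$
\sum_{j,l}\Bigl(\sum_iv_i\sigma_j\kappa_{ijl}\Bigr)^2\leqslant\ell^2\|v\|^2\quad\text{for all }v\in\mathbf R^D .
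$$
In particular, $\sum_{j,l}\sigma_j^2\kappa_{ijl}^2\leqslant\ell^2$ for every $i$, and $\sum_{i,j,l}\Sigma\,\kappa_{ijl}^2\leqslant3\ell^2D$.
\end{lemma}

This holds because, by Bessel's inequality for the system $\bar x_l$, the left-hand side is at most $\sum_j\E\langle v,\bar x\rangle^2x_j^2$.

Below, $\omega=(\omega_1,\omega_2,\omega_3)$ runs over the plane $\omega_1+\omega_2+\omega_3=0$. The measure $d\omega=d\omega_2\,d\omega_3$ is invariant under permutations. In polar coordinates $\omega=re$, $|e|=1$, we write it as $r\,dr\,de$. For a triple $(i,j,l)$ put
$$
\Lambda_1=\omega_1^2/\sigma_i^2,\quad\Lambda_2=\omega_2^2/\sigma_j^2,\quad\Lambda_3=\omega_3^2/\sigma_l^2,\quad
\Lambda=\Lambda_1+\Lambda_2+\Lambda_3\geqslant|\omega|^2/\Sigma .
$$
As a quadratic form in $(\omega_2,\omega_3)$, $\Lambda$ has determinant $\Sigma/(\sigma_i\sigma_j\sigma_l)^2$. Computing the area of $\{\Lambda\leqslant1\}$ gives $\int de/\Lambda(e)=2\pi\sigma_i\sigma_j\sigma_l/\sqrt\Sigma$. Thus, with $x=(Z_1,\dots,Z_d)$,
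\begin{equation}\label{V}
V_n=\frac1{24\pi^2}\sum_{i,j,l}\kappa_{ijl}^2\log(n\varsigma)\int\frac{de}{\Lambda(e)} .
\end{equation}

For a trilinear form or array $B$, let $\|B\|_{(\nu)}$ be the supremum of the Hilbert--Schmidt norms of the bilinear forms obtained by putting a unit vector in the $\nu$-th argument. Equivalently, it is the norm of the matrix whose rows are labelled by the $\nu$-th index and whose columns are labelled by the other two. Put $\|B\|_*=\max_\nu\|B\|_{(\nu)}$. Products of arrays are entrywise.

\begin{lemma}\label{schur}
Let $1/n\leqslant\sigma_m^2\leqslant1$ for $m\leqslant D$, and let $\omega_1\omega_2\omega_3\ne0$. For all $\nu,\nu',\nu''\in\{1,2,3\}$ and every array $B$,
$$\bigl\|B\sqrt{\Lambda_{\nu'}\Lambda_{\nu''}}/\Lambda\bigr\|_{(\nu)}\ll\|B\|_{(\nu)}\log p.$$
\end{lemma}

\noindent{\bf Proof.} The number $y=\Lambda_\nu\in[\omega_\nu^2,n\omega_\nu^2]$ depends only on the row, and $z=\Lambda-y$ only on the column. Up to a column factor bounded by one, the multiplier is $y^sz^{1-s}/(y+z)$ with $s\in\{0,1/2,1\}$. For $0<s<1$, Mellin inversion gives
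$$
\frac{y^sz^{1-s}}{y+z}=\int_{\mathbf R}\frac{y^{-\ii\tau}z^{\ii\tau}\,d\tau}{2\sin\pi(s+\ii\tau)} .
$$
So the multiplier has norm $O(1)$ for $s=1/2$ and $O(\log p)$ for $s=1/p$. On the columns with $z\leqslant2n\omega_\nu^2$, the case $s=0$ differs from $s=1/p$ by bounded row and column factors. On the other columns use $z/(y+z)=\sum_{r\geqslant0}(-y/z)^r$. Finally, $y/(y+z)=1-z/(y+z)$.
\medskip

\noindent{\bf Proof of Theorem \ref{lower}.} Fix a construction and put $M=p^6$. For $m\leqslant d$ and $\tau\in(2\pi/n)\mathbf Z$ with $M/n\leqslant|\tau|\leqslant\sigma_m^2/M$, let
$$\xi_{m,\tau}=n^{-1/2}\sum_{s=1}^ne^{-\ii\tau s}X_{sm}/\sigma_m .$$
Let $\xi=(\xi_a)$ be the vector formed by $\sqrt2\,\mathrm{Re}\,\xi_{m,\tau}$ and $\sqrt2\,\mathrm{Im}\,\xi_{m,\tau}$, $\tau>0$. Define $\eta$ in the same way from $Y$. Both vectors have identity covariance and dimension at most $n^2$, and $\eta$ is Gaussian. Let $w$ be the diagonal matrix with entries $w_a=\tau^2/\sigma_m^2\in[n^{-2},1]$, and put $\zeta=\|w^{-1/2}(\xi-\eta)\|$.

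If $\delta_s=\sum_{j\leqslant s}(X_j-Y_j)$, then
$$\sum_se^{-\ii\tau s}(X_s-Y_s)=(1-e^{-\ii\tau})\sum_se^{-\ii\tau s}\delta_s+e^{-\ii\tau}\delta_n .$$
Parseval's identity and the bound $\sum\tau^{-2}\ll n^2/M$ now give
\begin{equation}\label{zeta}
\zeta\leqslant\bigl(1+O(M^{-1/2})\bigr)\sqrt n\,\Delta_n(X,Y).
\end{equation}

We have $\xi=\sum_sy_s$, where the $y_s$ are independent and centered. Also $\|y_s\|^2\leqslant1/M$, because coordinate $m$ has at most $n\sigma_m^2/M$ frequencies. Let $\mathsf K_{abc}=\E\xi_a\xi_b\xi_c$, and let $\mathsf K(z)$ be the matrix $(\sum_c\mathsf K_{abc}z_c)$. For any matrix $B$,
$$
\langle\mathsf K(z),B\rangle=\sum_s\E\langle z,y_s\rangle\langle y_s,By_s\rangle\leqslant M^{-1/2}\|z\|\,\|B\|_{\HS}.
$$
Thus $\|\mathsf K\|_*\leqslant M^{-1/2}$. By symmetry this also gives $\|\sum_c\mathsf K(\mathbf e_c)^2\|\leqslant1/M$, where $\mathbf e_c$ are the basis vectors. Lemma \ref{known}(c),(d) implies
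\begin{equation}\label{mat}
\|\mathsf K(e^{-rw}\xi)\|_p+\|\mathsf K(e^{-rw}\eta)\|_p\ll pM^{-1/2},\qquad r\geqslant0 .
\end{equation}

Define
$$
f(z)=\frac16\sum_{a,b,c}\frac{\mathsf K_{abc}\,(z_az_bz_c-3\delta_{ab}z_c)}{w_a+w_b+w_c},\qquad
v=\frac16\sum_{a,b,c}\frac{\mathsf K_{abc}^2}{w_a+w_b+w_c}.
$$
Then $\E f(\xi)=v$, $\E f(\eta)=0$, and
$$\E\|w^{1/2}\nabla f(\eta)\|^2=\frac12\sum_{a,b,c}\frac{w_a\mathsf K_{abc}^2}{(w_a+w_b+w_c)^2}=v.$$
The weighted Hessian is linear in $z$:
$$
w^{1/2}\nabla^2f(z)\,w^{1/2}=\int_0^\infty w^{1/2}e^{-rw}\,\mathsf K(e^{-rw}z)\,e^{-rw}w^{1/2}\,dr .
$$
Since $\int_0^\infty\|we^{-2rw}\|\,dr\ll p$, inequality \eqref{mat} shows that its $L^p$-norm is $O(1/p)$ at $z=\xi$ and at $z=\eta$. Apply Taylor's formula at $\eta$ and H\"older's inequality, noting that $2p/(p-1)\leqslant\gamma$. We get $v\leqslant\sqrt v\,\|\zeta\|_\gamma+O(1/p)\|\zeta\|_\gamma^2$. Together with \eqref{zeta}, this yields
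\begin{equation}\label{dual}
\|\Delta_n(X,Y)\|_\gamma^2\geqslant(1-O(1/p))\,v/n .
\end{equation}

The number $v$ does not change under unitary changes of basis within the eigenspaces of $w$. We therefore compute it from
$$\E\xi_{i,\omega_1}\xi_{j,\omega_2}\xi_{l,\omega_3}=n^{-1/2}\kappa_{ijl}\,\mathbf 1\{\omega_1+\omega_2+\omega_3=0\},$$
which gives $v=(6n)^{-1}\sum_{i,j,l}\kappa_{ijl}^2\sum_\omega1/\Lambda(\omega)$. Let $\Omega$ be the part of the plane where $2M/n\leqslant|\omega_\nu|\leqslant\varsigma/2M$ for all $\nu$. Rounding $\omega_2,\omega_3$ to $(2\pi/n)\mathbf Z$ takes a point of $\Omega$ to a point of the last sum and changes $\Lambda$ by a factor $1+O(1/M)$. Moreover,
$$
\int_\Omega\frac{d\omega}\Lambda\geqslant\int\log\frac{n\varsigma\min_\nu|e_\nu|}{4M^2}\,\frac{de}{\Lambda(e)}
\geqslant\log(n\varsigma)\int\frac{de}{\Lambda(e)}-O(\Sigma\log p).
$$
By \eqref{V} and Lemma \ref{bessel}, $v/n\geqslant V_n-O(d\log p)$. Since $V_n\ll dp$, the theorem follows from \eqref{dual}.
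\medskip

Theorem \ref{upper} will be deduced from its analogue in continuous time.

\begin{lemma}\label{poisson}
Let $x$ be as in Lemma $\ref{bessel}$, with law $\Pi$ and not necessarily centered. Let $\ell^2=2$, $D\leqslant n+1$ and $1/n\leqslant\sigma_m^2\leqslant1$, and let $V$ be the right-hand side of \eqref{V}. Let $\mathsf X$ be the centered compound Poisson process with unit rate and jump law $\Pi$. Let $\mathsf W$ be the Brownian motion with the same covariance. For $0<\varepsilon\leqslant1/2$ and $1\leqslant h\leqslant p$ there is a coupling such that
$$
\Bigl\|\max_{k=1,\dots,2n}\|\mathsf X(k)-\mathsf W(k)\|\Bigr\|_p\leqslant\frac{\sqrt V}{1-\varepsilon^2}+O\Bigl(\bigl(\sqrt{hD}+p^2/\sqrt h\,\bigr)\log p\Bigr).
$$
\end{lemma}

\noindent{\bf Proof.} {\it Step 1. The interpolation.} Let $\mathfrak H=L^2(\mathbf R_+;\mathbf R^D)$. Its elements are extended evenly to $\mathbf R$, and $\hat\theta(\tau)=\int_{\mathbf R}\theta(s)e^{-\ii\tau s}ds$. Let $\mu=ds\,\Pi(dx)$ on $\mathbf R_+\times\mathbf R^D$ and $\xi(\theta)=\mathcal P(\langle\bar x,\theta(s)\rangle)$. Let $g,\tilde g$ be isonormal Gaussian processes on $\mathfrak H$, independent of each other and of $\mathcal P$. Put $\varepsilon_1=\sqrt{1-\varepsilon^2}$ and $W=\varepsilon_1g+\varepsilon\tilde g$.

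For $k\leqslant2n$ let $u_{km}=\sigma_m\mathbf 1_{[0,k]}\mathbf e_m$. For a linear functional $F$ write $F[k]=(F(u_{km}))_{m\leqslant D}$. Then we may take $\mathsf X(k)=\xi[k]$ and $\mathsf W(k)=W[k]$.

We say that $m$ lies in {\it band} $q\geqslant0$ if $2^{-q-1}<\sigma_m^2\leqslant2^{-q}$. There are $O(p)$ bands; denote their sizes by $D_q$. Put
$$T=n^6,\qquad K=p^5,\qquad t_q=t+h^24^q\quad(1\leqslant t\leqslant T).$$
Let $a$ and $b$ be the Fourier multipliers on $\mathfrak H$ which act in band $q$ by $a=e^{-t_q\tau^2}$ and $b=\sqrt{1-a^2}$. A dot denotes $d/dt$. Since $e^{2y}-1\geqslant2ye^y$,
\begin{equation}\label{ab}
\dot b/b=\tau^2a^2/b^2\leqslant t_q^{-1}e^{-t_q\tau^2}.
\end{equation}
Band $q$ is called {\it regular} at time $t$ if $t\geqslant p^{64}4^q$. Let $\mathbf 1_m$ be the indicator that $m$ is in a regular band. In that case
\begin{equation}\label{reg}
t\leqslant t_q\leqslant2t,\qquad\sigma_m^{-1}\ll p^{-16}t^{1/4}.
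\end{equation}

For a triple $(i,j,l)$, let $a_\nu,b_\nu$, $\nu=1,2,3$, be the values of $a,b$ at $(i,\omega_1)$, $(j,\omega_2)$, $(l,\omega_3)$. Define an array $\chi_t(\omega)$ by $\chi_1=0$ and
\begin{equation}\label{chi}
\dot\chi_t=-2a_1a_2a_3\sum_{\rm cyc}\mathbf 1_i\mathbf 1_j\,\omega_1\omega_2\bigl(1-e^{-K^2t\omega_3^2}\bigr),
\end{equation}
where the sum is over the cyclic permutations of these three pairs. For an array $\psi(\omega)=\psi(-\omega)$ define the trilinear form
$$
\mathcal T_\psi(\theta,v,z)=\frac1{16\pi^2}\sum_{i,j,l}\kappa_{ijl}\int\frac{\Lambda_1}\Lambda\,\psi_{ijl}\,\hat\theta_i(\omega_1)\hat v_j(\omega_2)\hat z_l(\omega_3)\,d\omega .
$$
Let $Q_t(\theta)$ be the symmetric operator with bilinear form $\mathcal T_{\psi_t}(\theta,\cdot,\cdot)$, where $\psi_t=\chi_t/(b_2b_3)$.

For a symmetric Hilbert--Schmidt operator $A$, write in an orthonormal basis $I_2(A)=\sum A_{rs}(g_rg_s-\delta_{rs})$ and $Ag=(\sum_sA_{rs}g_s)_r$. We shall apply Lemma \ref{flow} to $(U_t[k])_{k\leqslant2n}$, where
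$$
U_t(\theta)=\xi(a\theta)+W(b\theta)+\varepsilon_1^{-2}I_2(Q_t(\theta)).
$$
The last term takes over the third cumulants which the first term loses.
\smallskip

{\it Step 2. Bounds for $Q_t$.} Put $\omega^*=(\omega_3-\omega_2,\omega_2,-\omega_3)$ and $f^*(\omega)=f(\omega^*)$. For scalar $v$, the function $\hat v$ is even and $\|v\|^2=(4\pi)^{-1}\int\hat v^2$. Hence, if $f(\omega)=f(-\omega)$, the form $\int f\,\hat v(\omega_2)\hat z(\omega_3)\,d\omega$ has squared Hilbert--Schmidt norm
\begin{equation}\label{HS}
8\pi^2\int(f^2+ff^*)\,d\omega\leqslant16\pi^2\int f^2\,d\omega .
\end{equation}
Put $\Phi_{ijl}=\kappa_{ijl}\,\omega_1\sin(k\omega_1)/(\sigma_i\Lambda)$. The kernel of $\mathcal T_\psi(u_{ki},\cdot,\cdot)$ is $\Phi\psi/8\pi^2$, so
\begin{equation}\label{var}
\mathcal V(\psi)^2:=2\sum_i\|\mathcal T_\psi(u_{ki},\cdot,\cdot)\|_{\HS}^2
=\frac1{4\pi^2}\sum_{i,j,l}\int\bigl((\Phi\psi)^2+\Phi\psi\,(\Phi\psi)^*\bigr)d\omega .
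\end{equation}
Let $d\varpi=\min\{n^2,|\omega|^{-2}\}\,d\omega$, and note that $\int e^{-|\omega|^2}d\varpi\ll p$. Since $|\omega_1|/(\sigma_i\Lambda)\leqslant\sqrt\Sigma/|\omega|$, Lemma \ref{bessel} gives
\begin{equation}\label{crude}
\mathcal V(\psi)^2\ll D\max_{i,j,l}\int\psi_{ijl}^2\,d\varpi .
\end{equation}
We also have
\begin{equation}\label{Phi}
\|\Phi(\omega)\|_*\ll\min\{n,|\omega|^{-1}\}\log p .
\end{equation}
Indeed, given $\nu$, choose $\nu'\ne\nu$ with $|\omega_{\nu'}|\gg|\omega|$, and let $m$ be the index in position $\nu'$. Then
$$\frac{|\omega_1|}{\sigma_i\Lambda}=\frac{\sigma_m}{|\omega_{\nu'}|}\cdot\frac{\sqrt{\Lambda_1\Lambda_{\nu'}}}\Lambda ,$$
and Lemmas \ref{bessel} and \ref{schur} bound $\|\Phi\|_{(\nu)}$.

Let $\mathcal N$ be the norm on arrays whose unit ball is the convex hull of the products $y_iy'_jy''_l$ with all factors in $[-1,1]$. It dominates the maximum norm, and $\|\psi B\|_*\leqslant\mathcal N(\psi)\|B\|_*$.

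Let $s\leqslant t$, and take $b$ at time $t$. Use \eqref{ab}, the monotonicity of $b$ in $t$, and $1-e^{-y^2}\leqslant|y|$. They show that $\dot\chi_s/(b_1b_2b_3)$ is a sum of three product arrays bounded by $O(Ks^{-1}e^{-s|\omega|^2/2})$. Integrating in $s$ and applying \eqref{crude}, we get
\begin{equation}\label{Q1}
\mathcal N(\psi_t)\ll p^6e^{-|\omega|^2/2},\qquad\sum_m\|Q_t(u_{km})\|_{\HS}^2\ll p^{13}D .
\end{equation}

In each of the three product arrays, two of the indices are regular at time $s$. So, whichever index labels the rows, one of the column indices is regular. Lemmas \ref{bessel}, \ref{schur} and \eqref{reg} give
$$
\Bigl\|\kappa\,\frac{\Lambda_1}\Lambda\,\frac{\dot\chi_s}{b_1b_2b_3}\Bigr\|_*\ll p^{-10}s^{-3/4}e^{-s|\omega|^2/2}.
$$
By \eqref{HS} and integration over one frequency, $\|\mathcal T_{\dot\chi_s/(b_1b_2b_3)}\|_*\ll p^{-10}/s$. We integrate in $s$ and use $\dot b/b\leqslant1/t$. Regarding $Q_t$ as a trilinear form, we obtain
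\begin{equation}\label{Q2}
\|Q_t(b^{-1}\,\cdot\,)\|_*+t\,\|\dot Q_t(b^{-1}\,\cdot\,)\|_*\ll p^{-9}.
\end{equation}

{\it Step 3. The quadratic term at time $T$.} Let $\mathsf Q(k)=(I_2(Q_T(u_{km})))_m$, so that $\|\mathsf Q(k)\|_2=\mathcal V(\psi_T)$. We compare $\psi_T$ with $\psi^0=\mathbf 1\{|\omega|\leqslant\varsigma\}$.

Take $\psi=\psi^0$ in \eqref{var}. In the first term use
$$\int_0^\varsigma\sin^2(kre_1)\,\frac{dr}r\leqslant\frac12\log(n\varsigma)+O(1),$$
and then replace $\Lambda_1/\Lambda^2$ by $1/3\Lambda$ by symmetry. This term is thus at most $V+O(D)$. In the second term,
$$2\sin k\omega_1\,\sin k\omega_1^*=\cos2k\omega_3-\cos2k\omega_2.$$
The integral of this difference against $dr/r$ over any interval $(0,r_0)$ is at most $2\bigl|\log|e_2/e_3|\bigr|$ in absolute value. As $|\omega^*|\gg|\omega|$, the second term is $O(\sum\Sigma\,\kappa_{ijl}^2)$. Therefore
\begin{equation}\label{ideal}
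\mathcal V(\psi^0)^2\leqslant V+O(D).
\end{equation}

Next, $\psi_T-\chi_T=(1-b_2b_3)\psi_T$ and $1-b\leqslant e^{-T\tau^2}$. By \eqref{Q1},
\begin{equation}\label{end}
\int\mathcal N(\psi_T-\chi_T)^2\,d\varpi\ll p^{12}n^2T^{-1/2}\ll1 .
\end{equation}
We claim that, for every triple,
\begin{equation}\label{diff}
\int(\chi_T-\psi^0)^2\,d\varpi\ll\log p .
\end{equation}
Let $q$ be the largest of its three bands, $t_0=p^{64}4^q$ and $y=2^q|\omega|$. For $t<t_0$, a nonzero term of \eqref{chi} has the index from band $q$ in the third position. Hence $|\dot\chi_t|\ll|\omega|^2e^{-t|\omega|^2}\min\{1,K^2t4^{-q}\}$, and
$$|\chi_{t_0}|\ll\min\{1,\ p^{64}y^2,\ K^2y^{-2}\}.$$
This contributes $O(\log p)$ to \eqref{diff}. For $t\geqslant t_0$ all indicators equal one. Since $-2\sum_{\rm cyc}\omega_1\omega_2=|\omega|^2$,
$$
\chi_T-\chi_{t_0}=a_1a_2a_3\big|_{t=t_0}+O\Bigl(e^{-T|\omega|^2}+e^{-|\omega|^2}\sum_\nu(1+K^2e_\nu^2)^{-1}\Bigr).
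$$
The $O$-term contributes $O(n^2/T+p/K)$. The first term lies between $e^{-2p^{64}y^2}$ and $e^{-p^{64}y^2}$, so its difference from $\psi^0$ contributes $O(\log p)$. This proves \eqref{diff}.

Since $\mathcal V$ is a seminorm, \eqref{crude} and \eqref{ideal}--\eqref{diff} give
$$\|\mathsf Q(k)\|_2\leqslant\sqrt V+O(\sqrt{D\log p}).$$

To show that $\|\mathsf Q(k)\|$ is concentrated, write $A_m=Q_T(u_{km})$. By \eqref{chi}, $\mathcal N(\chi_T)\ll e^{-|\omega|^2}$. Now use \eqref{HS}, \eqref{Phi} and \eqref{end}, and for the second supremum below also the Cauchy--Schwarz inequality in $\omega_2$. We get
$$
\sup_{\|u\|=1}\Bigl\|\sum_mu_mA_m\Bigr\|_{\HS}^2+\sup_{\|v\|=1}\sum_m\|A_mv\|^2\ll\int\|\Phi\psi_T\|_*^2\,d\omega\ll p\log^2p .
$$
The gradient of $\|\mathsf Q(k)\|$ is bounded by twice the norm of the Gaussian operator $v\mapsto(\langle A_mg,v\rangle)_m$. By Lemma \ref{known}(c), this norm is $O(p\log p)$ in $L^p$. A maximum of $2n$ variables costs a factor $(2n)^{1/p}\ll1$ in $L^p$. Hence Lemma \ref{known}(b) gives
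\begin{equation}\label{main}
\Bigl\|\max_k\|\mathsf Q(k)\|\Bigr\|_p\leqslant\sqrt V+O\bigl(\sqrt{D\log p}+p^{3/2}\log p\bigr).
\end{equation}

{\it Step 4. The derivative of the characteristic function.} Let $\theta$ be $\ii$ times a real linear combination of the $u_{km}$. All forms are extended multilinearly, without conjugation. Write $\zeta_1\equiv\zeta_2$ if $\E\zeta_1e^{U_t(\theta)}=\E\zeta_2e^{U_t(\theta)}$.

Put $\phi(s,x)=\langle\bar x,a\theta(s)\rangle$. Let $\phi_q$ be the part of this sum coming from band $q$, and $\phi_+$ the part coming from all regular bands. Primes and convolutions refer to $s\in\mathbf R$. With $\eta=\varepsilon_1b\theta$ and $A=\varepsilon_1^{-2}Q_t(\theta)$,
$$
\E e^{U_t(\theta)}=\exp\Bigl\{\int(e^\phi-1-\phi)\,d\mu+\frac{\varepsilon^2}2\langle b\theta,b\theta\rangle\Bigr\}\,\E e^{g(\eta)+I_2(A)} .
$$
Gaussian integration by parts gives $g(v)\equiv\langle v,\eta+2Ag\rangle$ and $I_2(B)\equiv\langle Bg,\eta+2Ag\rangle$. We use this with $v=\dot\eta$, $B=\dot A$, and then with $v=2A\dot\eta+\dot A\eta$:
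$$
g(\dot\eta)+I_2(\dot A)\equiv\langle\dot\eta,\eta\rangle+\frac d{dt}\langle A\eta,\eta\rangle+\mathcal R,\qquad
\mathcal R=2\langle Ag,\,2A\dot\eta+\dot A\eta+\dot Ag\rangle .
$$

Let $G_t$ be the kernel with $\hat G_t=e^{-t\tau^2}$. Let $\Psi$ be the odd function equal to $\int_s^\infty G_{K^2t}$ for $s>0$, and put $J=\Psi*(\phi_+')^2$. Then $J$ is odd and $J'=(\phi_+')^2-G_{K^2t}*(\phi_+')^2$.

We have $\langle A\eta,\eta\rangle=\mathcal T_{\chi_t}(\theta,\theta,\theta)$, and in this expression $\Lambda_1/\Lambda$ may be replaced by $1/3$ by symmetry. If a product $f_1f_2f_3$ is even, its integral over $\mathbf R_+$ equals $(8\pi^2)^{-1}\int\prod_\nu\hat f_\nu(\omega_\nu)\,d\omega$. So definition \eqref{chi} means exactly that
$$\frac d{dt}\langle A\eta,\eta\rangle=\int J'\phi\,d\mu .$$
Also $\dot\phi=\phi''$ and $\langle\dot b\theta,b\theta\rangle=-\int\phi\,\phi''d\mu$. Therefore $\frac d{dt}\E e^{U_t(\theta)}=\E\zeta e^{U_t(\theta)}$, where
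\begin{align*}
\zeta&=\int\phi''(e^\phi-1-\phi)\,d\mu+\int J'\phi\,d\mu+\mathcal R\\
&=\int\bigl((\phi_+')^2-(\phi')^2-G_{K^2t}*(\phi_+')^2+J\phi'\bigr)(e^\phi-1)\,d\mu+\mathcal R .
\end{align*}
Here we used that the derivatives of $\phi'(e^\phi-1-\phi)$ and $J(e^\phi-1-\phi)$ integrate to zero, since $\phi'$ and $J$ vanish at $s=0$.

We now replace $\zeta$ by an expression linear in $\theta$. Let $\Gamma(s,x)$ be the field, linear in $\tilde g$, defined by
$$\E\Gamma(s,x)\,\tilde g(v)=\varepsilon^{-1}\langle\bar x,(ab^{-1}v)'(s)\rangle,\qquad v\in\mathfrak H.$$
It exists by \eqref{ab}. Define $\Gamma_q$ and $\Gamma_+$ in the same way as $\phi_q$ and $\phi_+$.

By the Cameron--Martin formula, $\Gamma(s,x)\equiv\phi'(s,x)$. More generally, a multilinear form in $b\theta$ whose coefficients are independent of $\tilde g$ is equivalent to the same form in $\varepsilon^{-1}\tilde g$ with Wick ordering, denoted by colons. Finally, $\mathcal P(f)\equiv\int f(e^\phi-1)\,d\mu$ by the Mecke formula. Thus
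$$\zeta\equiv\sum_qF^q(\theta)+F^{\rm I}(\theta)+F^{\rm II}(\theta)+F^{\rm III}(\theta),$$
where $F^q=0$ for regular bands and
\begin{align*}
F^q(\theta)&=-\mathcal P\Bigl(\phi_q'\Bigl(\Gamma_q+2\sum_{r<q}\Gamma_r\Bigr)\Bigr)\quad\text{for the other bands},\\
F^{\rm I}(\theta)&=-\mathcal P\bigl(G_{K^2t}*(\phi_+'\Gamma_+)\bigr),\\
F^{\rm II}(\theta)&=\mathcal P\Bigl(\int_{\mathbf R}\Psi(s-r)\,\phi_+'(r,x)\,{:}\Gamma_+(r,x)\Gamma(s,x){:}\,dr\Bigr).
\end{align*}
The term $F^{\rm III}$ is obtained from $\mathcal R$ by keeping $\theta$ in the first factor $Ag$ and making the above substitution for $b\theta$ in the second factor. All these functionals are linear in $\theta$ and real for real $\theta$, as Lemma \ref{flow} requires.
\smallskip

{\it Step 5. Bounds for the velocities.} For $\theta=u_{km}$ with $m$ in band $q$, we have $\phi'=x_mH_q(s)$, where $H_q(s)=G_{t_q}(s+k)-G_{t_q}(s-k)$. Note that
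$$\|H_q\|_{L^2}^2+\|H_q\|_{L^p}+\|H_q\|_{L^\infty}\ll t_q^{-1/2}.$$
Let $x^q$ be the projection of $x$ on band $q$, and let $\tilde\Gamma=\Gamma_q+2\sum_{r<q}\Gamma_r$. For a band which is not regular, $F^q[k]=-\mathcal P(f)$ with $f=H_q\tilde\Gamma x^q$. By \eqref{ab}, $\E\tilde\Gamma^2\ll2^qt^{-3/2}$.

Put $c_q=t^{-3/4}t_q^{-1/4}$. We apply Lemma \ref{known}(a) conditionally on $\tilde g$ and estimate its three terms in $L^p$.

First, $\E\|f\|_{L^2(\mu)}^2\ll D_qc_q^2$. By \eqref{ab} and the orthonormality of the $\bar x_m$, the function $\|f\|_{L^2(\mu)}$ of $\tilde g$ has Lipschitz constant $O(t_q^{-1/2}t^{-1/2})=O(c_q)$. So its $L^p$-norm is $O(c_q(\sqrt{D_q}+\sqrt p))$.

Second, for $\|u\|=1$, H\"older's inequality gives
$$
\int\langle u,f\rangle^2d\mu\ll\bigl(2^{-q}t_q^{-1/2}\bigr)^{1-2/p}\Bigl(\int H_q^2\|x^q\|^2|\tilde\Gamma|^p\,d\mu\Bigr)^{2/p}.
$$
Since $D_q^{1/p}\ll1$, the supremum in Lemma \ref{known}(a) has $L^p$-norm $O(c_q\sqrt p)$.

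Third, the $L^p$-norm of $\|f\|_{L^p(\mu)}$ is $O(t_q^{-1/2}\sqrt p\,2^{q/2}t^{-3/4})=O(c_q\sqrt{p/h})$.

Altogether $\|F^q[k]\|_p\ll c_q(\sqrt{D_q}+p^{3/2}/\sqrt h)$. The integral of $c_q$ over $t\leqslant p^{64}4^q$ is $O(\log p)$, so
\begin{equation}\label{Fq}
\int_1^T\|F^q[k]\|_p\,dt\ll\bigl(\sqrt{D_q}+p^{3/2}/\sqrt h\,\bigr)\log p .
\end{equation}

For regular bands, $|H_q(s)|\ll H(s):=G_{2t}(s+k)+G_{2t}(s-k)$. By \eqref{ab}, \eqref{reg} and the inequality $\sigma_m^2\sqrt{t_q}\geqslant1/2$,
\begin{align*}
\|\Gamma(s,x)\|_2&\ll\min\{t^{-3/4}\|\bar x\|,\ t^{-1/2}\},\\
\|\Gamma_+(s,x)\|_2&\ll\min\{t^{-3/4}\|\bar x\|,\ p^{-16}t^{-1/2}\}.
\end{align*}
Denote the first minimum by $\beta(x)$. Then $\int\beta^2d\Pi\leqslant Dt^{-3/2}$. At a point $(s,x)$, the integrands of $F^{\rm I}[k]$ and $F^{\rm II}[k]$ have $L^p$-norms at most constant multiples of
$$
\sqrt p\,\beta(x)\,(G_{K^2t}*H)(s)\quad\text{and}\quad p^{-15}t^{-1/2}\beta(x)\,(|\Psi|*H)(s)
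$$
respectively. Note that $|\Psi(s)|\leqslant e^{-s^2/4K^2t}$ and $(K\sqrt t)^{1/p}\ll1$. Hence, both in $L^2(\mu)$ and in $L^p(\mu)$, the first function has norm $O(\sqrt{pD/K}/t)$ and the second has norm $O(p^{-15}\sqrt{KD}/t)$. Lemma \ref{known}(a) and Minkowski's inequality give
\begin{equation}\label{F12}
\|F^{\rm I}[k]\|_p+\|F^{\rm II}[k]\|_p\ll\sqrt D/(pt).
\end{equation}

Finally, by \eqref{Q2} and \eqref{ab},
$$\mathcal R=\mathcal S_1(Ag,b\theta,b\theta)+\mathcal S_2(Ag,b\theta,g),$$
where $\mathcal S_1,\mathcal S_2$ are trilinear forms with $\|\mathcal S_r\|_*\ll p^{-9}/t$. The forms $\mathcal S_r(A\,\cdot,\cdot,\cdot)$ have Hilbert--Schmidt norms at most $\|A\|_{\HS}\|\mathcal S_r\|_*$. The same bound holds for the norm of the linear form $\E\mathcal S_2(Ag,\cdot,g)$. So $F^{\rm III}(u_{km})$ is a Gaussian polynomial of degree three with $L^2$-norm $O(p^{-9}t^{-1}\|Q_t(u_{km})\|_{\HS})$. By Lemma \ref{known}(b) and \eqref{Q1},
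\begin{equation}\label{F3}
\|F^{\rm III}[k]\|_p\ll\sqrt D/(pt).
\end{equation}

{\it Step 6. Conclusion.} Apply Lemma \ref{flow}. The displacement generated by $F^q$ lies in band $q$. These displacements are therefore orthogonal, and the bounds \eqref{Fq} add in squares. With \eqref{F12} and \eqref{F3}, we obtain a coupling in which
$$\|U_T[k]-U_1[k]\|_p\ll\bigl(\sqrt D+p^2/\sqrt h\,\bigr)\log p\quad\text{for all }k.$$

At $t=1$,
$$\|(1-a)u_{km}\|^2+\|bu_{km}\|^2\ll\sigma_m^2\int_{\mathbf R}\min\{\tau^{-2},t_q\}\,d\tau\ll h.$$
Different coordinates are uncorrelated, so Lemma \ref{known}(a),(b) gives $\|U_1[k]-\mathsf X(k)\|_p\ll\sqrt{hD}+p$. At $t=T$,
$$\sum_m\bigl(\|au_{km}\|^2+\|(1-b)u_{km}\|^2\bigr)\ll n^2T^{-1/2}\leqslant1,$$
and in the same way $\|U_T[k]-\mathsf W(k)-\varepsilon_1^{-2}\mathsf Q(k)\|_p\ll p$. We glue the three couplings by the Berkes--Philipp lemma \cite{BP}, take the maximum over $k$, and use \eqref{main}. Lemma \ref{poisson} is proved.
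\medskip

\noindent{\bf Proof of Theorem \ref{upper}.} By the inequalities of Doob and Rosenthal, the coordinates $m>d$ contribute $O(\sqrt n\,B_d+1)=O(\rho_n)$ in any construction. So we consider the first $d$ coordinates only.

Let $S_j$ be the walk with step $(Z_1,\dots,Z_d)$. Let $S'_j$ be the walk with step $(\pm\sigma_1,\dots,\pm\sigma_d)$, where the signs are independent and symmetric. Append to both steps a coordinate identically equal to $1$, labelled $0$. Lemma \ref{poisson} applies to both laws with $D=d+1$. Since $\kappa_{0jl}=\delta_{jl}$ and $\sum\sigma_m^2\leqslant1$, the two values of $V$ are $V_n(Z)+O(p)$ and $O(p)$. The two processes are
$$\bigl(N(k)-k,\ S_{N(k)}\bigr)\quad\text{and}\quad\bigl(N'(k)-k,\ S'_{N'(k)}\bigr),$$
where $N,N'$ are Poisson processes of unit rate.

Take $h=\min\{p,\max\{1,p^2/\sqrt D\}\}$ and glue the two couplings along $\mathsf W$. The maximal distance $\Theta$ between the two processes over $k\leqslant2n$ then satisfies
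$$\|\Theta\|_p\leqslant(1-\varepsilon^2)^{-1}\sqrt{V_n(Z)}+O(\rho_n).$$
By the inequalities of Chernoff and Hoeffding, outside an event of probability $O(n^{-\gamma})$ we have $N(2n)\geqslant n$, $N'(2n)\leqslant3n$, and
$$
N(k)-N(k-1)\ll p\quad(k\leqslant2n),\qquad\|S'_i-S'_j\|\ll\sqrt{p\,|i-j|}\quad(i,j\leqslant3n).
$$
For $j\leqslant n$ take the least $k$ with $N(k)\geqslant j$. Then $\|S_j-S_{N(k)}\|\ll p$ and $|N'(k)-j|\leqslant\Theta+O(p)$. Hence
$$\|S_j-S'_j\|\leqslant\Theta+O\bigl(p+\sqrt{p\,\Theta}\,\bigr)\leqslant(1+\varepsilon)\Theta+O(p).$$
On the exceptional event we use $\|S_j-S_j'\|\leqslant2n$.

The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} couples $n$ steps of a simple random walk with a Gaussian walk so that the maximal error is $O(p)$ in $L^p$. Apply it independently to the coordinates of $S'$. Since $\sum\sigma_m^2\leqslant1$, the total error is again $O(p)$. Gluing once more and changing $\varepsilon$, we obtain the theorem.
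\medskip

\noindent{\bf Proof of Theorem \ref{minimax}.} The inequality of arithmetic and geometric means gives $\sigma_i\sigma_j\sigma_l/\sqrt\Sigma\leqslant\Sigma/3\sqrt3$. By symmetry and Lemma \ref{bessel}, every $Z\in\mathcal B(\mathbb D,1)$ satisfies
\begin{equation}\label{extr}
\begin{split}
12\sqrt3\,\pi\,V_n(Z)&\leqslant\sum_{i,j,l}\frac\Sigma3\,\kappa_{ijl}^2\log(n\varsigma)
=\sum_{i,j,l}\sigma_j^2\kappa_{ijl}^2\log(n\varsigma)\\
&\leqslant\sum_{i\leqslant d}\log(n\sigma_i^2)\sum_{j,l}\sigma_j^2\kappa_{ijl}^2\leqslant L_n .
\end{split}
\end{equation}

Since $\sum\sigma_m^2<1$, there are numbers $\tau_m\in(0,1]$ with $\tau_m\to0$ and $\sum\sigma_m^2/\tau_m\leqslant1$. Let
$$
\mathbf P\{Z^*=\mathbf e_m\}=\frac{\sigma_m^2}{1+\tau_m},\qquad
\mathbf P\{Z^*=-\tau_m\mathbf e_m\}=\frac{\sigma_m^2}{\tau_m(1+\tau_m)},
$$
and let $Z^*=0$ with the remaining probability. Then $Z^*\in\mathcal B(\mathbb D,1)$, its mixed third moments vanish, and $\E(Z_m^*)^3=(1-\tau_m)\sigma_m^2$. Since $L_n/\log n\to\infty$,
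$$12\sqrt3\,\pi\,V_n(Z^*)=\sum_{m\leqslant d}(1-\tau_m)^2\log(n\sigma_m^2)\sim L_n .$$
Theorem \ref{lower} now gives \eqref{star}. Under \eqref{cond}, the remaining assertions follow from Theorems \ref{lower}, \ref{upper} and \eqref{extr}, on letting first $n\to\infty$ and then $\varepsilon\to0$.

\section{Examples}

In all examples, $\gamma>2$ and $\lambda^2>\sum\sigma_m^2$ are fixed.
\medskip

{\bf Example 1.} Take $\sigma_m^2=\exp\{-\alpha m^\beta\}$ with $\alpha,\beta>0$. Then
$$
k_n\sim d_n\sim(\alpha^{-1}\log n)^{1/\beta},\qquad L_n\sim\frac\beta{1+\beta}\,d_n\log n .
$$
For every $\beta>0$, inequality \eqref{star} gives
\begin{equation}\label{ex1}
R_{n,\gamma}(Z^*)\geqslant(1-o(1))\,\lambda\Bigl(\frac{\beta\,\alpha^{-1/\beta}}{12\sqrt3\,\pi\,(1+\beta)}\Bigr)^{1/2}(\log n)^{(1+\beta)/2\beta}.
\end{equation}
For $\beta<1/2$, condition \eqref{cond} holds. The right-hand side of \eqref{ex1} is then the exact asymptotics both of $R_{n,\gamma}(Z^*)$ and of the supremum over $\mathcal B(\mathbb D,\lambda)$.

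Some restriction on $\beta$ is necessary. If $c>0$ is small, then with probability tending to one the Gaussian walk has a block of $s=[c\log n]$ steps whose sum has norm greater than $2\lambda s$. This forces $\Delta_n\geqslant\lambda s/2$, so \eqref{exact} is false for $\beta>1$. We leave the range $1/2\leqslant\beta\leqslant1$ open.
\medskip

{\bf Example 2.} Keep these eigenvalues, with $\beta<1/2$, and put $s_r^2=\sigma_{3r-2}^2+\sigma_{3r-1}^2+\sigma_{3r}^2$. With probability $s_r^2/\lambda^2$, $r=1,2,\dots$, let
$$
Z=\frac\lambda{s_r}\bigl(\epsilon_1\sigma_{3r-2}\mathbf e_{3r-2}+\epsilon_2\sigma_{3r-1}\mathbf e_{3r-1}+\epsilon_1\epsilon_2\sigma_{3r}\mathbf e_{3r}\bigr),
$$
where $\epsilon_1,\epsilon_2$ are independent symmetric signs. Otherwise let $Z=0$. Every pair of coordinates has a symmetric distribution. However, the $r$-th group has six nonzero third moments, each equal to $\lambda\sigma_{3r-2}\sigma_{3r-1}\sigma_{3r}/s_r$. Since $\sigma_{m+1}/\sigma_m\to1$, Theorem \ref{minimax} gives
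$$R_{n,\gamma}(Z)^2\sim\frac23\cdot\frac{\lambda^2L_n}{12\sqrt3\,\pi}.$$
Here the leading term is due entirely to the dependence between the coordinates.
\medskip

{\bf Example 3.} Take $\sigma_m^2=\exp\{-(\log m)^a\}$ with $a>1$. Then $k_n\sim d_n\sim\exp\{(\log n)^{1/a}\}$ and $L_n\sim a\,d_n(\log n)^{1-1/a}$. Condition \eqref{cond} holds, and
$$
\sup_{Z\in\mathcal B(\mathbb D,\lambda)}R_{n,\gamma}(Z)^2\sim\frac{a\lambda^2}{12\sqrt3\,\pi}\,(\log n)^{1-1/a}\exp\{(\log n)^{1/a}\}.
$$

{\bf Example 4.} Take $\sigma_m^2=m^{-b}$ with $b>1$. Now $k_n$ and $L_n$ are both of order $n^{1/b}$, so \eqref{cond} fails and we obtain no constant. Theorem \ref{upper} still gives $R_{n,\gamma}(Z)\ll_{b,\gamma,\lambda}n^{1/2b}\log\log n$ for all $Z\in\mathcal B(\mathbb D,\lambda)$. Up to the factor $\log\log n$, this is the order of the lower bound in Theorem \ref{old}.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

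\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, {\it Probab. Theory Related Fields} {\bf173} (2019), 433--477.

\bibitem{BP} I. Berkes and W. Philipp, Approximation theorems for independent and weakly dependent random vectors, {\it Ann. Probab.} {\bf7} (1979), 29--54.

\bibitem{Bo} S. G. Bobkov, Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances, {\it Probab. Theory Related Fields} {\bf170} (2018), 229--262.

\bibitem{CP} E. Carlen and \'E. Pardoux, Differential calculus and integration by parts on Poisson space, in {\it Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 1990, 63--73.

\bibitem{CMU} M. D. Cattaneo, R. P. Masini and W. G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795.

\bibitem{Da} A. M. Davie, KMT theory applied to approximations of SDE, in {\it Stochastic Analysis and Applications 2014}, Springer, 2014, 185--201.

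\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, {\it Ann. Probab.} {\bf48} (2020), 2494--2524.

\bibitem{Fl} G. Flint, Wasserstein approximations of the L\'evy area random walk via polynomial perturbations of Gaussian distributions, arXiv:1605.08996.

\bibitem{GLZ} E. Gin\'e, R. Lata\l a and J. Zinn, Exponential and moment inequalities for $U$-statistics, in {\it High Dimensional Probability II}, Birkh\"auser, 2000, 13--38.

\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev, Estimates for the rate of strong approximation in Hilbert space, {\it Sibirsk. Mat. Zh.} {\bf52} (2011), 796--808; arXiv:1203.5695.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF, I, II, {\it Z. Wahrsch. Verw. Gebiete} {\bf32} (1975), 111--131; {\bf34} (1976), 33--58.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, {\it Geom. Funct. Anal.} {\bf25} (2015), 256--306.

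\bibitem{MS} F. Mies and A. Steland, Sequential Gaussian approximation for nonstationary time series in high dimensions, {\it Bernoulli} {\bf29} (2023), 3114--3140.

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, {\it J. Funct. Anal.} {\bf173} (2000), 361--400.

\bibitem{P1} G. Pisier, Probabilistic methods in the geometry of Banach spaces, {\it Lecture Notes in Math.} {\bf1206}, Springer, 1986, 167--241.

\bibitem{P2} G. Pisier, {\it Introduction to Operator Space Theory}, Cambridge Univ. Press, 2003.

\bibitem{Rio} E. Rio, Asymptotic constants for minimal distance in the central limit theorem, {\it Electron. Commun. Probab.} {\bf16} (2011), 96--103.

\bibitem{Ru} Y. Ruan, Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions, arXiv:2611.33258.

\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, {\it Found. Comput. Math.} {\bf12} (2012), 389--434.

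\bibitem{Za} A. Yu. Zaitsev, Optimal estimates for the rate of strong Gaussian approximation in the infinite dimensional invariance principle, {\it Zap. Nauchn. Sem. POMI} {\bf396} (2011), 93--101.

\bibitem{Zh} A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, {\it Probab. Theory Related Fields} {\bf170} (2018), 821--845.

\end{thebibliography}

\end{document}
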